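\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\UD}{U\!D}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bM}{\mathbf{M}}
\DeclareMathOperator{\med}{med}
\title{Strategically Simple Mechanisms on Small Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
B\"orgers and Li showed that a finite deterministic mechanism is strategically simple if and only if it is a local dictatorship, provided that preferences are strict and that all risk attitudes and all first-order beliefs are admitted. They left open the case of smaller domains, in particular risk neutrality and independent beliefs. We characterize finite strategically simple mechanisms, deterministic or random, for arbitrary domains of utility functions and for all belief domains that satisfy a connectedness condition. Convex belief domains and the domain of independent beliefs satisfy it. The characterizing property is local additive separability of payoffs. For deterministic mechanisms and unrestricted beliefs, it reduces to local dictatorship on every open set of strict utility functions and on almost every finite set. Local dictatorship can fail, however, under independent beliefs and under risk neutrality. For risk neutral bilateral trade, with unrestricted beliefs and values that interlace the feasible prices, we find all deterministic, voluntary, strategically simple mechanisms. They include double auctions in which both traders move the price.
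\end{abstract}

\maketitle

\section{Introduction}

An agent who has no dominant strategy must think about the other agents, and a mechanism designer may want to limit how far this thinking has to go. B\"orgers and Li \cite{BL} call a mechanism \emph{strategically simple} if an agent can find an optimal strategy using only her belief about the others' utility functions and her certainty that they avoid weakly dominated strategies. Their main theorem identifies these mechanisms with the \emph{local dictatorships}: once a preference profile is fixed and dominated strategies are discarded, a single agent determines the outcome.

That theorem needs a rich domain. Whenever a preference order is admitted, so is every utility function that represents it, and every belief about the others' utility functions is admitted too. This excludes two of the most common assumptions in mechanism design, risk neutrality and independent types. B\"orgers and Li name both cases and leave smaller domains as an open problem. Their model also excludes indifferences and random mechanisms. In this paper we characterize strategic simplicity in all of these cases. Like them, we consider finite mechanisms in which no strategy is a duplicate and no strategy is dominated for every type.

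Bilateral trade shows that the domain matters. Suppose that the designer posts a price. The seller may commit to a discount, and at the same time the buyer may commit to a premium. The price is adjusted by both amounts, and a trader who has made no concession is free to refuse the result. A discount may attract a buyer whose value is below the posted price. A buyer whose value is above the posted price trades anyway, and then the discount costs the seller the same amount of money whatever premium has been offered. A risk neutral seller therefore has no reason to guess the premium, and a risk neutral buyer has no reason to guess the discount. The mechanism is strategically simple, although both traders move the price at the same preference profile.

Our main result, Theorem \ref{thm:main}, says that such additivity is the only source of strategic simplicity. A mechanism is strategically simple if and only if each agent's payoff is, locally, the sum of a term that she controls and a term that the others control. The theorem puts no condition on the utility functions and allows lotteries. It requires the belief domain to satisfy a connectedness condition, which holds for every convex domain and for the domain of independent beliefs.

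We then determine when additivity forces a dictator. For deterministic mechanisms and unrestricted beliefs, it does so if each agent's domain is an open set of strict utility functions, however small, or a generic finite set. One agent's domain may even be arbitrary (Theorem \ref{thm:dict}). The theorem of B\"orgers and Li is a special case. For public decisions with lotteries or money, open sets of valuations, and beliefs with densities, the counterpart is a local \emph{random} dictatorship with separable payments at almost every profile, provided that each strategy is undominated for a set of types of positive measure (Theorem \ref{thm:linear}).

We apply the main result to the two cases named in \cite{BL}. The first is risk neutrality, in the bilateral trade problem. With unrestricted beliefs, and values that interlace the feasible prices, the deterministic, voluntary, strategically simple mechanisms that permit trade are exactly those described above, run on a common grid of prices (Theorem \ref{thm:trade}). They weakly improve, for both traders, on the corresponding mechanisms in which only one side can make a concession.

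The second case is independent beliefs. Here the theorem of B\"orgers and Li becomes false, already with three agents. On their utility domains we give an exact replacement, which implies that there is still a local dictator among the strategies that cautious agents with generic utility functions use (Theorem \ref{thm:indep}). We also characterize the variant of strategic simplicity in which strategies, and not only utility functions, are believed to be independent.

Section \ref{sec:def} sets up the model and Section \ref{sec:ex} works through an example. Section \ref{sec:char} states the general results. Sections \ref{sec:trade} and \ref{sec:indep} treat bilateral trade and independent beliefs. Section \ref{sec:lit} describes earlier work, and Section \ref{sec:disc} lists some open problems. Proofs are in the appendices.

\section{Definitions}\label{sec:def}

We use the model of \cite{BL}, extended to lotteries and indifferences. There are $n\geq2$ agents and a finite set $A$ of outcomes. A \emph{mechanism} has finite strategy sets $S_i$ and an outcome function $g:S\to\Delta(A)$, where $S=\prod_iS_i$. It is \emph{deterministic} if it takes values in $A$. A utility function is a vector $u_i\in\R^A$, and it is \emph{strict} if it is one-to-one on $A$. Functions on $A$ are extended linearly to lotteries and to linear combinations of lotteries.

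Agent $i$'s possible utility functions form a non-empty Borel set $\bU_i\subseteq\R^A$. Let $\UD_i(u_i)$ be the set of her strategies that are not weakly dominated by a pure or mixed strategy. We write $\bU$, $\bU_{-i}$, $\UD(u)$ and $\UD_{-i}(u_{-i})$ for the corresponding products. Two assumptions of \cite{BL} are maintained throughout. No two strategies of an agent give the same lottery against every $s_{-i}$, and each strategy of agent $i$ lies in $\UD_i(u_i)$ for some $u_i\in\bU_i$.

A \emph{utility belief} of agent $i$ is a Borel probability measure $\mu_i$ on $\bU_{-i}$. Her possible utility beliefs form a non-empty set $\bM_i$. Beliefs are \emph{unrestricted} if every $\bM_i$ contains all such measures, and \emph{independent} if every $\bM_i$ is the set of all product measures. A distribution on $S_{-i}$ is \emph{compatible} with $\mu_i$ if it can be coupled with $\mu_i$ so that $s_{-i}\in\UD_{-i}(u_{-i})$ with probability one.

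\begin{definition}[\cite{BL}]
A strategy is \emph{robust} for $(u_i,\mu_i)$ if it maximizes expected utility against every distribution compatible with $\mu_i$. A mechanism is \emph{strategically simple} if every agent $i$ has a robust strategy for every $u_i\in\bU_i$ and $\mu_i\in\bM_i$.
\end{definition}

\begin{remark}\label{rem:ud}
In \cite{BL} the robust strategy must also be undominated. This makes no difference. Among the robust strategies, take one that does best against the uniform distribution on $S_{-i}$. A mixture that weakly dominated it would use only robust strategies and would do strictly better against the uniform distribution, which is impossible. By the same argument, every distribution on $S_{-i}$ has an undominated best response.
\end{remark}

We call the sets $\UD_{-i}(u_{-i})$, $u_{-i}\in\bU_{-i}$, the \emph{cells} of agent $i$. There are finitely many cells. They cover $S_{-i}$, and they may overlap. Since weak dominance is a semialgebraic condition on utilities, the map from $u_{-i}$ to its cell is measurable, and each utility belief induces a distribution $\pi$ over cells. Let $\Pi_i$ be the set of distributions induced by $\bM_i$. A cell is \emph{relevant} if some $\pi\in\Pi_i$ gives it positive probability. With unrestricted or independent beliefs, all cells are relevant.

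A \emph{conjecture} $\kappa$ assigns a distribution $\kappa_C\in\Delta(C)$ to each relevant cell $C$. It is \emph{interior} if each $\kappa_C$ has support $C$. By conditioning on the cell, one sees that the distributions compatible with a utility belief that induces $\pi$ are exactly those of the form
\[
\hat\mu(\pi,\kappa)=\sum_C\pi(C)\,\kappa_C .
\]
Let $\Pi_i^\circ$ be the set of $\pi\in\Pi_i$ that give positive probability to every relevant cell.

\begin{definition}
The belief domain $\bM_i$ is \emph{regular} if $\Pi_i^\circ$ is connected and is dense in $\Pi_i$.
\end{definition}

\begin{remark}
A convex belief domain is regular for every mechanism. Indeed, $\Pi_i^\circ$ is then convex, it contains an average of finitely many members of $\Pi_i$, and mixing with that average shows that it is dense. The same argument, applied to each marginal, shows that independent beliefs are regular. A single belief also forms a regular domain. Any belief domain is thus a union of regular ones, to which Theorem \ref{thm:main} below can be applied separately.
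\end{remark}

\begin{definition}
A strategy in $\UD_i(u_i)$ is \emph{essential} for $u_i$ if it is a best response to $\hat\mu(\pi,\kappa)$ for some $\pi\in\Pi_i^\circ$ and some interior $\kappa$. The set of essential strategies is $E_i(u_i)$.
\end{definition}

These are the strategies that a cautious agent with an admissible belief might choose.

\begin{lemma}\label{lem:ess}
\begin{enumerate}
\item Suppose that the relevant cells cover $S_{-i}$ and that $\Pi_i$ contains all distributions over them, as is the case for unrestricted beliefs. Then $E_i(u_i)=\UD_i(u_i)$.
\item If beliefs are independent, then $E_i(u_i)$ contains every best response to a product distribution with full support on $S_{-i}$.
\end{enumerate}
In both cases $E_i(u_i)$ contains a best response to each $s_{-i}\in S_{-i}$.
\end{lemma}

A real or vector valued function $F$ on a product $X\times Y$ is \emph{separable} if it has the form $F(x,y)=f(x)+h(y)$. Equivalently, the differences $F(x,y)-F(x',y)$ do not depend on $y$. Finally, $g$ \emph{has a dictator} on a product subset of $S$ if its restriction to that subset is a function of one agent's strategy.

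\section{An Example}\label{sec:ex}

In the mechanism of Figure \ref{fig:ex}, a seller chooses a row and a buyer chooses a column. A number $t$ stands for trade at price $t$, which gives the seller $t-c$ and the buyer $v-t$. The outcome $\phi$ is no trade, and gives both zero. The cost $c$ and the value $v$ can be any positive numbers other than $1$, $2$ and $3$, and beliefs are unrestricted.

\begin{figure}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
 & out & bid 1 & bid 2 & bid 3\\ \hline
ask 1 & $\phi$ & 1 & 1 & 2\\ \hline
ask 2 & $\phi$ & $\phi$ & 2 & 3\\ \hline
ask 3 & $\phi$ & $\phi$ & $\phi$ & 3\\ \hline
out & $\phi$ & $\phi$ & $\phi$ & $\phi$\\ \hline
\end{tabular}
\caption{A strategically simple mechanism that is not a local dictatorship}\label{fig:ex}
\end{figure}

A seller with $c>1$ has a dominant strategy, which is to make the lowest ask above $c$, or to stay out if there is none. A buyer with $v<3$ has a similar dominant strategy. A seller with $c<1$ has the undominated asks $1$ and $2$, and a buyer with $v>3$ has the undominated bids $2$ and $3$. When these two types meet, the price is $\text{ask}+\text{bid}-2$, and neither trader is a dictator.

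Nevertheless, under every compatible distribution of bids, the seller's expected gain from asking $1$ instead of $2$ is
\[
(1-c)\Pr(1<v<2)-\Pr(v>2).
\]
This depends only on her utility belief. The buyer's problem is symmetric, so the mechanism is strategically simple. The argument uses risk neutrality: a fall in the price from $3$ to $2$ must hurt the seller exactly as much as a fall from $2$ to $1$.

\section{Characterization}\label{sec:char}

We first recall the result that we extend. Call $\bU_i$ \emph{rich} if it consists of all utility functions that represent the orders in some set $\mathcal R_i$ of strict orders on $A$. (The normalization of utilities used in \cite{BL} is immaterial.) Let $\UD_i(R_i)$ be the set of strategies that no pure strategy weakly dominates under $R_i$. Theorem 1 of \cite{BL} assumes rich utility domains and unrestricted beliefs. It states that a deterministic mechanism is strategically simple if and only if $g$ has a dictator on $\prod_i\UD_i(R_i)$ for every $R\in\prod_i\mathcal R_i$.

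\begin{theorem}\label{thm:main}
Let the utility domains be arbitrary and the belief domains regular. A mechanism is strategically simple if and only if, for every agent $i$, every $u_i\in\bU_i$ and every relevant cell $C$, the payoff $u_i\circ g$ is separable on $E_i(u_i)\times C$.

In particular, with unrestricted beliefs, it is strategically simple if and only if $u_i\circ g$ is separable on $\UD_i(u_i)\times\UD_{-i}(u_{-i})$ for every $i$ and every $u\in\bU$.
\end{theorem}

Thus the way in which the others choose among their undominated strategies may affect agent $i$'s payoff, but it must affect all of her essential strategies equally. Another formulation uses the \emph{regret} of $s_i$ at $s_{-i}$, which is
\[
\max_{s_i'\in S_i}u_i(g(s_i',s_{-i}))-u_i(g(s_i,s_{-i})).
\]

\begin{corollary}\label{cor:regret}
Let beliefs be unrestricted or independent. A mechanism is strategically simple if and only if, for every $i$ and $u_i\in\bU_i$, the regret of each strategy in $E_i(u_i)$ is constant on each cell.
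\end{corollary}

A dominant strategy is one whose regret is always zero. Strategic simplicity allows regret, provided that it is determined by the other agents' utility functions.

We next ask when separability forces a dictator. Call a utility function \emph{discriminating} if it is not indifferent between any two distinct lotteries of the form $\frac12a+\frac12b$, where $a=b$ is allowed. All utility functions outside a finite union of hyperplanes are discriminating.

\begin{definition}
The set $\bU_i$ is \emph{weakly rich} if for every $u_i\in\bU_i$ it contains a discriminating function $f\circ u_i$, where $f$ is strictly increasing and concave on an interval containing $u_i(A)$. The function $f$ may be the identity.
\end{definition}

Every set of discriminating functions is weakly rich, and hence so is almost every finite set of a given size. Every open set of strict utility functions is weakly rich as well. To see this, take $f(z)=z-\varepsilon z^2$ with $\varepsilon>0$ small. Two unordered pairs of numbers with the same sum and the same sum of squares are equal. So each of the finitely many forbidden indifferences occurs for at most one $\varepsilon$.

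\begin{theorem}\label{thm:dict}
Let beliefs be unrestricted, and let $\bU_i$ be weakly rich for all agents except at most one. A deterministic mechanism is strategically simple if and only if $g$ has a dictator on $\UD(u)$ for every $u\in\bU$.
\end{theorem}

The example in Section \ref{sec:ex} shows that two exceptions cannot be allowed. Theorem 1 of \cite{BL} is a special case of Theorem \ref{thm:dict}. Rich domains are open sets of strict utility functions. Moreover, $\UD_i(u_i)\subseteq\UD_i(R_i)$ whenever $u_i$ represents $R_i$, with equality for some such $u_i$ (Claim \ref{cl:ordinal}).

We now turn to lotteries and money. A \emph{linear domain} has the form
\[
\bU_i=\{\theta_i\cdot q_i-t_i:\theta_i\in\Theta_i\},
\]
where $q_i:A\to\R^{d_i}$ is agent $i$'s allocation, $t_i:A\to\R$ is her payment, and $\Theta_i\subseteq\R^{d_i}$ is non-empty and open. We write $\theta_i$ also for the utility function that it defines. Auctions with risk neutral bidders are an example. In a \emph{public decision problem}, each outcome specifies a decision from a finite set $X$, and every $q_i$ equals the indicator vector $q\in\R^X$ of that decision. Voting without money is the case $X=A$ and $t_i=0$.

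\begin{theorem}\label{thm:linear}
Let the utility domains be linear.
\begin{enumerate}
\item Suppose that the belief domains are regular. A mechanism is strategically simple if and only if, for every $i$, almost every $\theta_i\in\Theta_i$ and every relevant cell $C$, both $q_i\circ g$ and $t_i\circ g$ are separable on $E_i(\theta_i)\times C$.
\item Consider a public decision problem in which each $\bM_i$ consists of the beliefs given by densities on $\Theta_{-i}$. Suppose that each strategy is undominated for a set of types of positive measure. The mechanism is strategically simple if and only if the following holds for almost every $\theta$. Each $t_i\circ g$ is separable on $\UD_i(\theta_i)\times\UD_{-i}(\theta_{-i})$, and there are weights $\lambda_j\geq0$ with sum one and maps $x_j:\UD_j(\theta_j)\to\Delta(X)$ such that
\[
q(g(s))=\sum_j\lambda_j\,x_j(s_j)\qquad\text{for all }s\in\UD(\theta).
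\]
\end{enumerate}
\end{theorem}

In part (2), the decision is locally made by drawing an agent at random and letting her choose from a menu of lotteries. The weights and the menus may vary with $\theta$. Payments need not be controlled by the agent who is drawn.

There is a reason to use densities in part (2). If the utility domains are connected and beliefs may have atoms at types who are exactly indifferent, nothing is gained over dominant strategies.

\begin{corollary}\label{cor:conn}
Suppose that every $\bU_i$ is connected and that beliefs are unrestricted or independent. A mechanism is strategically simple if and only if every agent has a dominant strategy for each of her utility functions.
\end{corollary}

\section{Bilateral Trade}\label{sec:trade}

We take the trade environment of \cite[Section 5]{BL} and make the traders risk neutral. The outcomes are $\phi$ and the prices in a finite set $T\subset(0,\infty)$. Utilities are as in Section \ref{sec:ex}, and beliefs are unrestricted. The possible costs and values form Borel sets $V_S,V_B\subseteq(0,\infty)\setminus T$. We assume that they \emph{interlace} $T$, meaning that each of them meets every connected component of $(0,\infty)\setminus T$. They may be finite. A \emph{trade mechanism} is a deterministic mechanism in which each trader has a strategy, called staying out, that guarantees $\phi$, and in which some strategy pair leads to trade.

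\begin{definition}
Let $G\subseteq T$ and $p\in G$. In the \emph{reflected double auction} with grid $G$ and reference price $p$, the seller names an ask $x\in G$ or stays out, and the buyer names a bid $y\in G$ or stays out. Trade takes place if and only if neither stays out and $x\leq y$. The price is
\[
x+y-\med(x,y,p)=
\begin{cases}
x&\text{if }x\leq y\leq p,\\
x+y-p&\text{if }x\leq p\leq y,\\
y&\text{if }p\leq x\leq y.
\end{cases}
\]
\end{definition}

The price is the reflection of the median of $x$, $y$ and $p$ in the midpoint of $[x,y]$. In the language of the Introduction, an ask $x<p$ is a discount of $p-x$, and a bid $y>p$ is a premium of $y-p$. Figure \ref{fig:ex} shows the case $G=\{1,2,3\}$, $p=2$.

\begin{theorem}\label{thm:trade}
Let the traders be risk neutral, with unrestricted beliefs, and let $V_S$ and $V_B$ interlace $T$. A trade mechanism is strategically simple if and only if, up to the names of strategies, it is a reflected double auction.
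\end{theorem}

If $p=\max G$, the seller makes a take-it-or-leave-it offer, and if $p=\min G$, the buyer does. B\"orgers and Li \cite[Propositions 1 and 2]{BL} show that take-it-or-leave-it offers are, up to equivalence, the only strategically simple mechanisms when all risk attitudes are admitted. Risk neutrality adds the auctions with $\min G<p<\max G$. These have no dictator when $c<\min T$ and $v>\max T$, because all asks $x\leq p$ and all bids $y\geq p$ are then undominated.

To see what the additional mechanisms achieve, fix $G$ and $p$. Let the \emph{cap mechanism} be the auction with the same reference price and the grid $G\cap(0,p]$. Let the \emph{floor mechanism} be the one with the grid $G\cap[p,\infty)$.

\begin{proposition}\label{prop:welfare}
In the setting of Theorem \ref{thm:trade}, a seller with $c<p$ has the same undominated robust asks in the reflected double auction as in the cap mechanism. A buyer with $v>p$ has the same undominated robust bids as in the floor mechanism. Suppose that traders choose undominated robust strategies and break ties in the same way across mechanisms. Then, for all costs, values and beliefs:
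\begin{enumerate}
\item trade takes place in the reflected double auction if and only if it takes place in at least one of the other two mechanisms;
\item each trader's expected utility is at least as high in the reflected double auction as in either of the other two, whatever she believes about the other trader's type and beliefs.
\end{enumerate}
\end{proposition}

A designer who faces risk neutral traders therefore does not have to decide which side may depart from the reference price. She can realize the trades of both one-sided mechanisms at once.

\section{Independent Beliefs}\label{sec:indep}

We now keep the rich utility domains of \cite{BL} and assume that beliefs are independent. With two agents this is no restriction. With three agents it changes the result.

\begin{proposition}\label{prop:counter}
There is a deterministic mechanism with three agents and rich utility domains that is strategically simple for independent beliefs, but has no dictator on $\prod_i\UD_i(R_i)$ for some profile $R$.
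\end{proposition}

The reason is that an undominated strategy may be useful only as a bet on correlation. An agent with independent beliefs never needs it, and two such strategies of different agents can interact. The correct statement leaves these strategies out. Let $E_i(R_i)$ be the union of the sets $E_i(u_i)$ over all discriminating $u_i$ that represent $R_i$.

\begin{theorem}\label{thm:indep}
Let the utility domains be rich and beliefs independent. A deterministic mechanism is strategically simple if and only if, for every $R\in\prod_j\mathcal R_j$ and every agent $i$, the restriction of $g$ to $E_i(R_i)\times\UD_{-i}(R_{-i})$ is a function of $s_i$ alone or of $s_{-i}$ alone. In that case $g$ has a dictator on $\prod_iE_i(R_i)$ for every $R$.
\end{theorem}

Suppose that an agent has a discriminating utility function and gives positive probability to every cell. Then all of her undominated robust strategies lie in $E_i(R_i)$. Among such agents, once the ordinal preferences are fixed, the outcome responds to the choice of at most one of them.

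So far an agent who regards the others' utility functions as independent may still suspect that one agent's choice is correlated with another's utility function or choice. B\"orgers and Li \cite[Remark 2]{BL} leave aside the variant in which this is ruled out. Call a mechanism \emph{simple under full independence} if, for every $i$, every $u_i\in\bU_i$ and all distributions $\nu_j\in\Delta(\bU_j)$, $j\neq i$, some strategy is optimal against every product $\bigotimes_{j\neq i}\sigma_j$ in which each $\sigma_j\in\Delta(S_j)$ is compatible with $\nu_j$.

This property reduces to a condition on pairs of agents. For $i\neq j$, a \emph{reduced matrix} is a function $W(s_i,s_j)=u_i(g(s_i,s_j,\sigma))$, where $u_i\in\bU_i$ and $\sigma$ is a profile of independent, completely mixed strategies of the remaining agents. Let $D(W)$ be the set of rows of $W$ that are not weakly dominated in $W$ by a pure or mixed strategy.

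\begin{proposition}\label{prop:full}
On arbitrary utility domains, a mechanism is simple under full independence if and only if, for all $i\neq j$, every reduced matrix $W$ is separable on $D(W)\times\UD_j(u_j)$ for every $u_j\in\bU_j$.
\end{proposition}

This variant admits more mechanisms, even when all strict utility functions are possible. Let agents 1 and 2 vote yes or no, and let agent 3 name $b$ or $c$. The outcome is the one named by agent 3 if both vote yes, and a third outcome $a$ otherwise. Agent 3 has a dominant strategy. Under full independence, agent 1's gain from voting yes is
\[
\sigma_2(\text{yes})\,\bigl(\sigma_3(b)u_1(b)+\sigma_3(c)u_1(c)-u_1(a)\bigr).
\]
The second factor is determined by her utility belief, and its sign gives her an optimal vote. The same holds for agent 2, so the mechanism is simple under full independence. But if both voters rank $a$ in the middle, both votes are essential for each of them by Lemma \ref{lem:ess}(2), and the condition of Theorem \ref{thm:indep} fails.

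\section{Related Literature}\label{sec:lit}

The closest work is \cite{BL}, whose results are also surveyed by Li \cite{Li}. We know of no earlier characterization on domains that are not rich. Two ideas in our proofs come from \cite{BL}. Their Claims A.1 and A.2 show, by moving along a segment of beliefs, that the payoff difference between two robust strategies is constant on a cell. Their Claim A.4 deduces a dichotomy from a utility function whose differences are all distinct. Theorem \ref{thm:main} replaces the segment by a connectedness argument that also covers non-convex belief domains, extends the conclusion to all essential strategies for a given utility function, and proves the converse. It thereby avoids the highly risk averse utility function that B\"orgers and Li obtain from B\"orgers \cite{B93}. That greater risk aversion enlarges the set of undominated strategies is an observation of Weinstein \cite{Weinstein}. Morris and Ui \cite{MU} use a related link between best response regions and payoff differences to study best response equivalence of games.

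Theorem \ref{thm:linear}(2) resembles Gibbard's \cite{Gibbard} decomposition of strategy-proof random voting rules, although ours is a local statement. Particular mechanisms with quasi-linear utility in which only first-order beliefs matter appear in Cr\'emer and Riordan \cite{CR}, Chen and Li \cite{CL}, and Yamashita and Zhu \cite{YZ}.

In bilateral trade, Hagerty and Rogerson \cite{HR} relate dominant strategy mechanisms to posted prices. The cap mechanism is due to B\"orgers and Smith \cite{BS}, who compare it with a posted price without fixing the traders' beliefs. Proposition \ref{prop:welfare} is a comparison of the same kind. The double auctions of Chatterjee and Samuelson \cite{CS} trade at a fixed weighted average of the bid and the ask. Wolitzky \cite{Wolitzky} studies, for maxmin agents, a reference price rule that trades at the median of the two reports and a fixed price. Our price is the mirror image of that median.

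\section{Discussion}\label{sec:disc}

The auctions with an interior reference price depend on exact risk neutrality. By Theorem \ref{thm:dict}, they cease to be strategically simple once one trader's domain is enlarged to a weakly rich set, and arbitrarily slight risk aversion is enough for this. An approximate notion of strategic simplicity might be more suitable for traders who are nearly risk neutral.

Theorem \ref{thm:trade} covers deterministic mechanisms with one buyer and one seller. For random mechanisms and larger markets, Theorems \ref{thm:main} and \ref{thm:linear} provide a test, but we have no explicit list of the mechanisms that pass it. Finally, the example behind Proposition \ref{prop:counter} restricts the ordinal preferences. We do not know whether such an example exists when all strict orders are admitted.

\appendix

\section{Proof of Theorem \ref{thm:main} and Its Corollaries}

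\begin{proof}[Proof of Lemma \ref{lem:ess}]
We use Lemma 4 of Pearce \cite{Pearce}: a row of a finite payoff matrix is not weakly dominated by a mixed strategy if and only if it is a best response to a distribution with full support on the columns.

(1) Since the relevant cells cover $S_{-i}$, the distribution $\hat\mu(\pi,\kappa)$ has full support whenever $\pi\in\Pi_i^\circ$ and $\kappa$ is interior. Conversely, every distribution with full support has this form. To obtain $\pi$ and $\kappa$, split the probability of each $s_{-i}$ equally among the relevant cells that contain it. Now apply Pearce's lemma.

(2) For each $j\neq i$, split the probability of each $s_j$ equally among the distinct sets $\UD_j(u_j)$ that contain it. Taking products over $j$ writes the given distribution as $\hat\mu(\pi,\kappa)$, with $\pi\in\Pi_i^\circ$ and $\kappa$ interior. Best responses to it are undominated by Pearce's lemma.

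For the last assertion, approximate $s_{-i}$ by product distributions with full support. Some strategy is a best response to infinitely many of them. It is essential, and it is a best response to $s_{-i}$.
\end{proof}

Fix an agent $i$ whose belief domain is regular. Say that her problem is \emph{simple at $u_i$} if she has a robust strategy for $(u_i,\mu_i)$ for every $\mu_i\in\bM_i$. We prove Theorem \ref{thm:main} for each $u_i$ separately.

Let $V(s,\pi,\kappa)$ be the expected utility of $s\in S_i$ against $\hat\mu(\pi,\kappa)$. Say that $s$ is robust at $\pi$ if it maximizes $V(\cdot,\pi,\kappa)$ over $S_i$ for every $\kappa$. The set of $\pi$ at which a given strategy is robust is closed. Write $s\sim s'$ if $u_i(g(s,\cdot))-u_i(g(s',\cdot))$ is constant on each relevant cell. This is an equivalence relation, and the condition in the theorem says that $E_i(u_i)$ lies in a single class. For every $\pi\in\Pi_i^\circ$,
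\begin{equation}\label{eq:sim}
s\sim s'\quad\Longleftrightarrow\quad V(s,\pi,\kappa)-V(s',\pi,\kappa)\text{ does not depend on }\kappa .
\end{equation}
The implication from left to right is immediate. For the converse, let one $\kappa_C$ range over the point masses on $C$, hold the others fixed, and use $\pi(C)>0$.

\begin{claim}\label{cl:suff}
If $E_i(u_i)$ lies in a single class, then agent $i$'s problem is simple at $u_i$.
\end{claim}

\begin{proof}
Let $\pi\in\Pi_i^\circ$. By \eqref{eq:sim}, some $s\in E_i(u_i)$ maximizes $V(\cdot,\pi,\kappa)$ over $E_i(u_i)$ for all $\kappa$ at once. If $\kappa$ is interior, then $E_i(u_i)$ contains a maximizer over all of $S_i$, by Remark \ref{rem:ud}. So $s$ is optimal for every interior $\kappa$, and by continuity it is robust at $\pi$. The set of $\pi$ at which some strategy is robust is a finite union of closed sets. It contains $\Pi_i^\circ$, and hence, by density, it contains $\Pi_i$.
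\end{proof}

\begin{claim}\label{cl:nec}
If agent $i$'s problem is simple at $u_i$, then $E_i(u_i)$ lies in a single class.
\end{claim}

\begin{proof}
For each class $K$, let $\Pi_K$ be the set of $\pi\in\Pi_i^\circ$ at which some member of $K$ is robust. These finitely many sets are closed in $\Pi_i^\circ$, and by hypothesis they cover it. They are pairwise disjoint, because two strategies that are robust at the same $\pi$ have equal payoffs for all $\kappa$, and so are equivalent by \eqref{eq:sim}. As $\Pi_i^\circ$ is connected, there is a class $K$ with $\Pi_K=\Pi_i^\circ$.

Let $s\in E_i(u_i)$ be optimal against $\hat\mu(\pi,\kappa^0)$, where $\pi\in\Pi_i^\circ$ and $\kappa^0$ is interior. Let $s'\in K$ be robust at $\pi$. The function $\kappa\mapsto V(s',\pi,\kappa)-V(s,\pi,\kappa)$ is affine and non-negative on the polytope of conjectures, and it vanishes at the relative interior point $\kappa^0$. It therefore vanishes everywhere. By \eqref{eq:sim}, $s\in K$.
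\end{proof}

The two claims prove the first part of Theorem \ref{thm:main}. The second part follows from Lemma \ref{lem:ess}(1). The next fact will allow us to disregard non-generic utility functions.

\begin{claim}\label{cl:dense}
If agent $i$'s problem is simple at every point of a dense subset of $\bU_i$, then it is simple at every point of $\bU_i$.
\end{claim}

\begin{proof}
The distributions compatible with $\mu_i$ do not depend on $u_i$. So, for fixed $\mu_i$, the set of $u_i$ for which a given strategy is robust is defined by weak linear inequalities and is closed. The union of these sets over the finitely many strategies is closed too.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regret}]
Suppose that $u_i(g(s_i,s_{-i}))=f(s_i)+h(s_{-i})$ on $E_i(u_i)\times C$. By Lemma \ref{lem:ess}, the best payoff against $s_{-i}\in C$ is $\max f+h(s_{-i})$. The regret of $s_i\in E_i(u_i)$ is thus $\max f-f(s_i)$ throughout $C$. Conversely, a payoff is the best payoff minus the regret, so constant regrets give separability. Apply Theorem \ref{thm:main}.
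\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:conn}]
Dominant strategies are robust. For the converse, fix $i$ and $u_i$, and choose $s_i\in E_i(u_i)$ with zero regret at some $s_{-i}$. By Corollary \ref{cor:regret}, its regret has a single value $\rho(u_{-i})$ on each cell $\UD_{-i}(u_{-i})$. If $u_j'$ is close enough to $u_j$, then a best response of $u_j'$ to the uniform distribution on $S_{-j}$ is also a best response of $u_j$, and so it is undominated for both. Hence the cell of $u_{-i}$ meets the cells of all nearby profiles, and $\rho$ is locally constant. Since $\bU_{-i}$ is connected and the cells cover $S_{-i}$, the regret of $s_i$ is zero everywhere.
\end{proof}

\section{Proofs of Theorems \ref{thm:dict} and \ref{thm:linear}}

\begin{claim}\label{cl:dich}
Let $u$ be discriminating and let $F:X\times Y\to A$. If $u\circ F$ is separable, then $F$ is a function of $x$ alone or of $y$ alone.
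\end{claim}

\begin{proof}
Suppose that $F(x,\cdot)$ is not constant for some $x$. Given any $x'$ and $y$, choose $y'$ with $F(x,y')\neq F(x,y)$. By separability, $u$ is indifferent between $\frac12F(x,y)+\frac12F(x',y')$ and $\frac12F(x,y')+\frac12F(x',y)$. These lotteries are therefore equal, which forces $F(x',y)=F(x,y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dict}]
If $g$ has a dictator on $\UD(u)$, then every agent's payoff is separable there. So sufficiency follows from Theorem \ref{thm:main}.

For necessity, fix $u\in\bU$ and an agent $i$ with a weakly rich domain. Choose a discriminating $u_i'=f\circ u_i\in\bU_i$ with $f$ strictly increasing and concave. By Jensen's inequality, a mixture that weakly dominates a pure strategy under $u_i'$ also does so under $u_i$. Thus $\UD_i(u_i)\subseteq\UD_i(u_i')$. Apply Theorem \ref{thm:main} and Claim \ref{cl:dich} at the profile $(u_i',u_{-i})$, and then restrict to $\UD(u)$. On that set, $g$ is a function of $s_i$ alone or does not depend on $s_i$.

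If the first case occurs for some such $i$, she is a dictator. Otherwise $g$ is unaffected by the strategies of all agents with weakly rich domains, and at most one agent remains.
\end{proof}

The following fact is contained in \cite[Claim A.3]{BL}. We include a short proof.

\begin{claim}\label{cl:ordinal}
Let $g$ be deterministic and $R_i$ a strict order. Then $\UD_i(u_i)\subseteq\UD_i(R_i)$ for every $u_i$ that represents $R_i$, with equality for some such $u_i$.
\end{claim}

\begin{proof}
The inclusion is clear. For equality, give the $\ell$th best outcome the utility $-N^\ell$, where $N>|S_i|$. Suppose that a mixture weakly dominates $s\in\UD_i(R_i)$. We may assume that it puts no weight on $s$, so it puts weight at least $1/|S_i|$ on some $s'\neq s$. Since $s'$ neither dominates nor duplicates $s$, it is strictly worse than $s$ against some $s_{-i}$. All utilities are negative, so against this $s_{-i}$ the mixture yields at most $(N/|S_i|)\,u_i(g(s,s_{-i}))<u_i(g(s,s_{-i}))$. This is a contradiction.
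\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
(1) The stated condition makes the payoff separable for a dense set of types. Sufficiency thus follows from Claims \ref{cl:suff} and \ref{cl:dense}. For necessity, consider the finitely many vectors
\[
w=g(s_i,s_{-i})-g(s_i',s_{-i})-g(s_i,s_{-i}')+g(s_i',s_{-i}').
\]
Unless $q_i(w)=0$ and $t_i(w)=0$, the equation $\theta_i\cdot q_i(w)=t_i(w)$ holds only on a null set of types. For $\theta_i$ outside the union of these null sets, separability of the payoff on a product set implies separability of $q_i\circ g$ and $t_i\circ g$ on that set. Apply Theorem \ref{thm:main}.

(2) The belief domain is convex, hence regular. A cell is relevant exactly when it arises for a set of $\theta_{-i}$ of positive measure. These cells cover $S_{-i}$ by assumption, and every distribution over them is induced by a density. So $E_i(\theta_i)=\UD_i(\theta_i)$ by Lemma \ref{lem:ess}. By part (1) and Fubini's theorem, the mechanism is strategically simple if and only if, for almost every $\theta$ and every $i$, both $q\circ g$ and $t_i\circ g$ are separable on $\UD_i(\theta_i)\times\UD_{-i}(\theta_{-i})$.

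The displayed formula in the theorem makes $q\circ g$ separable for every $i$. Conversely, suppose that $q\circ g$ is separable for every $i$. Changing one strategy at a time gives $q(g(s))=\sum_jy_j(s_j)$ on $\UD(\theta)$, for some functions $y_j$ with values in $\R^X$. Let $m_j$ be the coordinatewise minimum of $y_j$. Each coordinate of $m=\sum_jm_j$ is the minimum of the same coordinate of $q\circ g$, so $m\geq0$. Replace each $y_j$ by $y_j-m_j$, and then add $m$ to $y_1$. The sum is unchanged, and all terms are now non-negative. The coordinates of $q(g(s))$ sum to one, so the coordinate sum $\lambda_j$ of $y_j(s_j)$ does not depend on $s_j$, and $\sum_j\lambda_j=1$. Put $x_j=y_j/\lambda_j$ if $\lambda_j>0$, and choose $x_j$ arbitrarily otherwise.
\end{proof}

\section{Proofs of Theorem \ref{thm:trade} and Proposition \ref{prop:welfare}}

\noindent\textsc{Sufficiency.} Consider a reflected double auction. The price never exceeds the bid $y$. A seller with $c>p$ obtains $\max\{y-c,0\}$ against every bid by making the lowest ask above $c$, or by staying out if there is none. This is therefore her only undominated strategy. For a seller with $c<p$, the ask $p$ weakly dominates all higher asks and staying out. Symmetrically, a buyer with $v<p$ has only one undominated strategy, and all undominated strategies of a buyer with $v>p$ are bids $y\geq p$.

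So either one trader has a single undominated strategy, or $c<p<v$ and all undominated pairs trade at the price $x+y-p$. In both cases the payoffs are separable. The standing assumptions also hold. There are no duplicates. If $c<\min T$, each ask $x\leq p$ is the unique best response to the bid $x$. By interlacing, each other strategy of the seller is dominant for some cost. The same holds for the buyer. By Theorem \ref{thm:main}, the auction is strategically simple.

\noindent\textsc{Necessity.} Fix a strategically simple trade mechanism. We call the seller's strategies rows and the buyer's strategies columns. Let $\alpha(r)$ be the lowest price in row $r$, with $\alpha(r)=+\infty$ for staying out. Let $\beta(k)$ be the highest price in column $k$, with $\beta(k)=-\infty$ for staying out.

Utilities are strict. Hence a seller with cost $c$ has zero regret at $(r,k)$ exactly when $g(r,k)=\beta(k)$ if $\beta(k)>c$, and $g(r,k)=\phi$ otherwise. A buyer with value $v$ has zero regret exactly when $g(r,k)=\alpha(r)$ if $\alpha(r)<v$, and $g(r,k)=\phi$ otherwise. We repeatedly use two facts, and their counterparts for the buyer. The set $\UD_S(c)$ contains a best response to every column (Lemma \ref{lem:ess}), and each row in $\UD_S(c)$ has constant regret on each $\UD_B(v)$ (Corollary \ref{cor:regret}).

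\begin{claim}\label{cl:single}
If $\alpha$ is constant on $\UD_S(c)$, or if staying out belongs to $\UD_S(c)$, then $\UD_S(c)$ has only one element.
\end{claim}

\begin{proof}
Suppose that $\alpha$ is constant on $\UD_S(c)$. Each column $k$ lies in some $\UD_B(v)$. For that $v$, both the best payoff and the regret of $k$ are constant on $\UD_S(c)$. So the payoff of $k$, and hence $g(\cdot,k)$, is constant on $\UD_S(c)$. As there are no duplicates, this set has one element.

Suppose next that staying out is in $\UD_S(c)$, and let $r$ be another row in that set. By separability, $r$ gives a constant payoff, and hence a constant outcome, on each $\UD_B(v)$. That set contains a best response to $r$, so the outcome is $\alpha(r)$ or $\phi$. Thus $\alpha(r)$ is the only price in row $r$. Then $r$ weakly dominates staying out or is weakly dominated by it, a contradiction.
\end{proof}

\begin{claim}\label{cl:q}
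If $c\neq v$, then on $\UD_S(c)\times\UD_B(v)$ the indicator of trade is a function of the row alone or of the column alone.
\end{claim}

\begin{proof}
The two payoffs add up to $v-c$ times the indicator, so the indicator is separable. Apply Claim \ref{cl:dich} to the outcome set $\{0,1\}$, on which the identity is discriminating.
\end{proof}

\begin{claim}\label{cl:add}
Suppose that $c\neq v$, that $\alpha<v$ on $\UD_S(c)$, and that $\beta>c$ on $\UD_B(v)$. Then the maximum of $\alpha$ on $\UD_S(c)$ and the minimum of $\beta$ on $\UD_B(v)$ are the same number $p'$, and $g(r,k)=\alpha(r)+\beta(k)-p'$ on $\UD_S(c)\times\UD_B(v)$.
\end{claim}

\begin{proof}
Best responses lead to trade, so every row and every column of this product contains a trade. By Claim \ref{cl:q}, all of its entries are trades. The seller's regret $\beta(k)-g(r,k)$ does not depend on $k$, and the buyer's regret $g(r,k)-\alpha(r)$ does not depend on $r$. Hence $\alpha(r)+\beta(k)-g(r,k)$ is a constant $p'$. The two regrets are then $p'-\alpha(r)$ and $\beta(k)-p'$, and each has minimum zero.
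\end{proof}

Choose a cost $c_0<\min T$ and a value $v_0>\max T$. Since trade is possible, staying out is weakly dominated for both types. So Claim \ref{cl:add} applies to $(c_0,v_0)$. Call the resulting number $p$. It lies in $T$ and is a value of both $\alpha$ and $\beta$. Put $H=\UD_B(v_0)$, and choose $k^*\in H$ with $\beta(k^*)=p=\min_H\beta$. As $H$ contains a best response of $v_0$ to every row,
\begin{equation}\label{eq:H}
\text{every row $r$ other than staying out attains the price $\alpha(r)$ in a column of $H$.}
\end{equation}

\begin{claim}\label{cl:split}
If $c>p$, then $\UD_S(c)$ has only one element. If $c<p$, then $\alpha\leq p$ on $\UD_S(c)$. Symmetrically, if $v<p$, then $\UD_B(v)$ has only one element, and if $v>p$, then $\beta\geq p$ on $\UD_B(v)$.
\end{claim}

\begin{proof}
We treat the seller. Let $r_0\in\UD_S(c)$ be a best response to $k^*$. It has zero regret on all of $H$.

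Let $c>p$, so that $g(r_0,k^*)=\phi$. If $r_0$ never trades against $H$, it is the strategy of staying out by \eqref{eq:H}, and Claim \ref{cl:single} applies. Otherwise $c<\beta(k)<v_0$ for some $k\in H$, and the indicator of trade varies along $r_0$. By Claim \ref{cl:q}, on $\UD_S(c)\times H$ it depends only on the column. So every row in $\UD_S(c)$ gives $\phi$ against $k^*$. Every such row has zero regret at $k^*$, and hence on $H$. These rows therefore agree on $H$. By \eqref{eq:H}, $\alpha$ is constant on $\UD_S(c)$, and Claim \ref{cl:single} applies again.

Let $c<p$. Then $g(r_0,k)=\beta(k)$ for all $k\in H$, so $\alpha(r_0)=p=g(r_0,k^*)$ by \eqref{eq:H}. Thus $k^*$ has zero regret for $v_0$ against $r_0$, and hence against all of $\UD_S(c)$. Since $r_0$ trades, Claim \ref{cl:single} shows that staying out is not in $\UD_S(c)$. So every $r\in\UD_S(c)$ satisfies $\alpha(r)=g(r,k^*)\leq\beta(k^*)=p$.
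\end{proof}

\noindent\textsc{Completing the proof of Theorem \ref{thm:trade}.} Let $\alpha(r)>p$. The row $r$ is undominated for some $c$. By Claim \ref{cl:split}, $c>p$ and $\UD_S(c)=\{r\}$, so $r$ has zero regret everywhere. It trades with $k$ exactly when $\beta(k)>c$, and it does so at the price $\beta(k)$. In particular, $\alpha(r)$ is the smallest value of $\beta$ above $c$, or $+\infty$ if there is none. So $r$ trades with $k$ exactly when $\alpha(r)\leq\beta(k)$. Symmetrically, a column with $\beta(k)<p$ trades with $r$ exactly when $\alpha(r)\leq\beta(k)$, and it does so at the price $\alpha(r)$.

In the remaining case, $\alpha(r)\leq p\leq\beta(k)$. The undominated row of a cost $c>p$ has zero regret everywhere, so it contains no price below $c$. Hence $r\in\UD_S(c)$ for some $c<p$, and likewise $k\in\UD_B(v)$ for some $v>p$. By Claim \ref{cl:split}, the hypotheses of Claim \ref{cl:add} hold at $(c,v)$, and $p'\leq p\leq p'$. Thus $g(r,k)=\alpha(r)+\beta(k)-p$.

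In every case, $g(r,k)$ is the outcome of the reflected pricing rule at the ask $\alpha(r)$ and the bid $\beta(k)$. Since there are no duplicates, $\alpha$ and $\beta$ are one-to-one. It remains to show that they take the same finite values. Both take the value $p$, and we have seen that every ask above $p$ is a bid. Conversely, let $y>p$ be a bid, and choose a cost $c$ in the component of $(0,\infty)\setminus T$ immediately below $y$. Then $c>p$, and the undominated row of $c$ has ask $y$. The argument below $p$ is symmetric. \qed

\begin{proof}[Proof of Proposition \ref{prop:welfare}]
For a seller with $c<p$, every strategy other than an ask $x\leq p$ is weakly dominated by the ask $p$. The payoff of an ask $x\leq p$ against a bid $y$ equals its payoff in the cap mechanism against $\min\{y,p\}$, plus $\max\{y-p,0\}$. The last term does not depend on $x$. Also, if $y$ is undominated for $v$, then $\min\{y,p\}$ is the dominant bid of $v$ in the cap mechanism, and the same buyers stay out in both mechanisms. So the seller has the same undominated robust asks in both. The statement about the buyer is symmetric.

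If $c<p<v$, all three mechanisms lead to trade. If $v<p<c$, none does. If $c$ and $v$ are both below $p$, the auction has the same outcome as the cap mechanism, and the floor mechanism gives no trade. If both are above $p$, these roles are reversed. This proves (1).

For (2), compare the auction with the cap mechanism. A seller with $c<p$ receives the additional amount $\max\{y-p,0\}$. A seller with $c>p$ receives at least zero instead of zero. The buyer can obtain his payoff from the cap mechanism, against every type of seller, by using the same strategy as there. His robust strategy does at least as well in expectation. The comparison with the floor mechanism is symmetric.
\end{proof}

\section{Proofs for Section \ref{sec:indep}}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Agent 3 announces $k\in\{1,\dots,5\}$. Each agent $i\in\{1,2\}$ announces $\ell_i\in\{1,2\}$ and a bet $e_i\in\{1,2,*\}$. The outcome is $(k,\ell_1,\ell_2,z)$, where $z\in\{0,1\}$ is determined as follows.
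\begin{itemize}
\item If $k\in\{1,2\}$, then $z=1$ exactly when $e_1=k$, or $e_1=*$ and $\ell_2=k$.
\item If $k\in\{3,4\}$, then $z=1$ exactly when $e_2=k-2$, or $e_2=*$ and $\ell_1=k-2$.
\item If $k=5$, then $z=1$ unless $e_1=e_2=*$.
\end{itemize}
Agent 3 has five strict orders. Her $k$th order ranks the outcomes with first coordinate $k$ above all others. Agent 1 has two strict orders. Her $\ell$th order ranks the outcomes with $\ell_1=\ell$ above all others, and among these it ranks $z=1$ above $z=0$. It ranks the outcomes with $\ell_1=\ell$ and $k\in\{1,2\}$ in the four tiers
\[
(z=1,\ k\neq\ell_2)\ \succ\ (z=1,\ k=\ell_2)\ \succ\ (z=0,\ k=\ell_2)\ \succ\ (z=0,\ k\neq\ell_2).
\]
Agent 2's orders are defined in the same way, with $k-2$ in place of $k$ and with $\ell_1$ and $\ell_2$ exchanged. The remaining comparisons are fixed arbitrarily. The utility domains are the rich domains generated by these orders.

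Misreporting $k$ or $\ell_i$ is strictly dominated. Each of agent 1's three bets wins at two of the four pairs $(k,\ell_2)\in\{1,2\}^2$, and neither of the other bets wins at both of these. So, with a truthful report, all three bets are undominated for every utility function. The same is true for agent 2, and the standing assumptions hold. When agent 3 has her fifth order, the outcome depends on both $e_1$ and $e_2$, and there is no dictator.

Agent 3 has a dominant strategy. By symmetry, it remains to find a robust strategy for agent 1. An independent belief gives the pair $(k,\ell_2)=(k,\ell)$ a probability of the form $a_kb_\ell$. For $k,\ell\in\{1,2\}$, let $\delta_{k\ell}>0$ be her gain from $z=1$ over $z=0$ at this pair when she reports truthfully. The four tiers imply $\delta_{12}>\delta_{22}$ and $\delta_{21}>\delta_{11}$. Her bet has no effect when $k\in\{3,4\}$, and the bet $*$ can only hurt her when $k=5$. So, under every conjecture, the advantages of the bets $1$ and $2$ over the bet $*$ are at least
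\[
b_2(a_1\delta_{12}-a_2\delta_{22})\qquad\text{and}\qquad b_1(a_2\delta_{21}-a_1\delta_{11}),
\]
respectively. The first is non-negative if $a_1\geq a_2$, and the second if $a_2\geq a_1$. The payoff difference between the bets $1$ and $2$ depends only on $(k,\ell_2)$, so its expectation does not depend on the conjecture. The better of these two bets, with a truthful report, is therefore robust.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:indep}]
Suppose that the condition holds. By Claim \ref{cl:ordinal}, every cell $C$ lies in some $\UD_{-i}(R_{-i})$. So $u_i\circ g$ is separable on $E_i(u_i)\times C$ for every discriminating $u_i\in\bU_i$. These functions are dense in $\bU_i$, and Claims \ref{cl:suff} and \ref{cl:dense} show that the mechanism is strategically simple.

Conversely, let the mechanism be strategically simple, and fix $R$ and $i$. By Claim \ref{cl:ordinal}, $C=\UD_{-i}(R_{-i})$ is a cell. For $s_{-i}\in C$, let $b(s_{-i})$ be the $R_i$-best outcome that agent $i$ can obtain against $s_{-i}$. Let $u_i$ be discriminating and represent $R_i$. By Theorem \ref{thm:main} and Claim \ref{cl:dich}, the restriction of $g$ to $E_i(u_i)\times C$ is a function of $s_i$ alone or of $s_{-i}$ alone. The set $E_i(u_i)$ contains a best response to each $s_{-i}$. So in the first case $b$ is constant on $C$, and in the second case the restriction equals $b$.

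The function $b$ does not depend on the choice of $u_i$. If $b$ is not constant, the second case holds for every such $u_i$, and $g=b$ on $E_i(R_i)\times C$. If $b$ is constant, then in both cases every strategy in $E_i(u_i)$ gives a constant outcome on $C$, and $g$ is a function of $s_i$ alone on $E_i(R_i)\times C$. This proves the condition.

Finally, $E_j(R_j)\subseteq\UD_j(R_j)$ for every $j$. So on $\prod_jE_j(R_j)$ each agent is a dictator or has no effect on the outcome. If no agent has an effect, $g$ is constant there, and every agent is a dictator.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:full}]
Suppose that the mechanism is simple under full independence, and let $W$ be a reduced matrix for $i$ and $j$. As in the proof of Lemma \ref{lem:ess}, each mixed strategy used to define $W$ is compatible with some distribution of that agent's utility function. So for every distribution over the sets $\UD_j(u_j)$, some row of $W$ is optimal against all conjectures about agent $j$. The proofs of Lemma \ref{lem:ess}(1) and Claim \ref{cl:nec} use only a payoff matrix, a family of cells that covers its columns, and a set of distributions over these cells. Applied to $W$, with the sets $\UD_j(u_j)$ as cells and all distributions over them, they show that $W$ is separable on each $D(W)\times\UD_j(u_j)$.

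Conversely, assume the condition, and fix $i$ and $u_i$. For each $j\neq i$, let $\pi_j$ be a distribution with full support over the sets $\UD_j(u_j)$, and let $\kappa_j$ be an interior conjecture on these sets. Consider the best responses to $\bigotimes_{j\neq i}\hat\mu(\pi_j,\kappa_j)$, and replace one $\kappa_j$ by another interior conjecture. Let $W$ be the reduced matrix defined by the other factors. Before and after the replacement, all best responses lie in $D(W)$. By separability, the expected payoff differences within $D(W)$ do not change. So the set of best responses does not change.

Making such replacements one agent at a time, we find a strategy that is optimal for all interior conjectures, and by continuity for all conjectures. The set of profiles $(\pi_j)_{j\neq i}$ for which such a strategy exists is closed. It contains all profiles with full support, and hence it contains all profiles.
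\end{proof}

\end{document}
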